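# When Can Classifier-Free Guidance Undo Repetition? Sharp Laws for Perfectly Trained Auto-Regressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-temperature decoding makes auto-regressive (AR) image models repeat tokens, and classifier-free guidance (CFG) has been credited with correcting this bias. We ask when such a correction is possible if both branches are trained perfectly. The logit difference is then determined by how the images are captioned, so we fix the image distribution and optimize over all captions. For every full-support distribution, we find the exact minimum of caption–image mutual information at which guided decoding reproduces the data. For sparse textures, the threshold is $\lambda\approx(1-\tau)H(X\mid C)/I(C;X)$, where $\lambda$ is the guidance scale and $\tau$ the temperature. For non-degenerate images of $T$ tokens and captions carrying $I$ nats, approximate reproduction requires a scale of order $\min\{\sqrt T,T/I\}$, and this order is attained. In each of the two regimes we determine the optimal total variation distance in the limit. In particular, a bounded scale and boundedly many prompts never suffice for long images.

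## 1 Introduction

AR image generators are usually decoded with CFG (Ho and Salimans, 2022). Zhou et al. (2026) explain its benefit as the correction of a repetition bias: the top conditional prediction copies earlier tokens, and the logit difference supplies the missing texture. They attribute the bias to the data rather than to poor training. Their theorem states that, for a shallow transformer with a constant number of prompts, a constant guidance scale recovers every image exactly.

In their data model, the prompt and the first token determine the image, so a perfect model would need no guidance. If texture appears at random places, even a perfect model repeats too often at any temperature below one. Its logit difference, however, depends only on how the training images were captioned. This suggests three questions.

> 1. *Can a given image distribution be captioned so that CFG cancels the bias exactly, and how much must the captions say?*
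> 2. *If the captions say less, how large must the guidance scale be?*
> 3. *How close to the data can guided decoding come at the threshold?*

For the first question, exact cancellation occurs precisely when each conditional prediction is a truncation of a flattened unconditional prediction. The cheapest captions specify random top-$j$ lists, and their information has a closed form (Theorem 1).

For the second, the required scale has order $\min\{\sqrt T,T/I\}$ (Theorem 3). The lower bound covers all captions and all adaptive schedules. It holds because the conditional predictions must average to the unconditional one, which limits how many prompts guidance can push toward texture at once.

For the third, we obtain two exact limits (Theorem 4). When $\lambda\ll\sqrt T$, the best fidelity grows linearly in $I$ until it reaches one. When $\lambda\asymp\sqrt T$ and $1\ll I\ll\sqrt T$, it follows a universal curve that does not depend on $I$.

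Altogether, **perfect CFG can undo repetition only if scale times caption information is of order $T$, or the scale itself is of order $\sqrt T$.**

## 2 Related Work

**Repetition in AR decoding** was documented for text by Holtzman et al. (2020). The closest work to ours is Zhou et al. (2026), which motivates our questions. It treats one architecture on one data model, while we treat the population optimum for general data. We use none of its results.

**Theory of CFG** mostly concerns diffusion. Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that guidance does not sample the tilted law. Xu et al. (2026) relate guidance to information: for diffusions with bounded densities, it moves the conditional law by at most $\lambda\sqrt{I/2}$ in average total variation. That bounds the distortion of an unbiased sampler. We ask when guidance can remove an existing bias, and prove matching upper and lower bounds.

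**Information design** optimizes over posteriors with a prescribed mean (Kamenica and Gentzkow, 2011), and our problem is a sequential instance. Our one-token cost turns out to be the channel simulation divergence of Goc and Flamich (2024) minus relative entropy. At $\lambda=0$ it is entropy minus the discrete layered entropy of Li (2025). The proofs borrow the greedy dual of Edmonds (1970) and the Hellinger method of Kakutani (1948).

## 3 Preliminaries

**Perfectly trained models.** An image $X=(X_1,\dots,X_T)$ has a full-support law $R$ over a vocabulary of $n\ge2$ tokens. A *caption* is any finitely valued random variable $C$ jointly distributed with $X$. Write $\pi_c=\mathbb P(C=c)$, and let $P_c$ be the law of $X$ given $C=c$. The minimizers of the two cross-entropy losses are
$$p_t=\mathbb P(X_t=\cdot\mid C,X_{<t}),\qquad r_t=\mathbb P(X_t=\cdot\mid X_{<t}).$$
With $D_t=\mathrm{KL}(p_t\|r_t)$, they satisfy
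$$\mathbb E[p_t\mid X_{<t}]=r_t,\qquad I(C;X)=\mathbb E\sum_tD_t.\tag{1}$$

**Guided decoding** at scale $\lambda\ge0$ draws the next token from $q_t\propto(p_t^{1+\lambda}/r_t^{\lambda})^{1/\tau}$. We fix $\tau\in(0,1)$, except in Proposition 6. Let $Q_c$ be the law of the image generated for prompt $c$. Put
$$\varepsilon=\frac{1-\tau}{1+\lambda-\tau},\qquad k=\frac{1-\tau}{\tau\varepsilon},\qquad u_t\propto r_t^{1-\varepsilon}.$$
Thus $u_t$ is a flattened copy of $r_t$, and $(1-\tau)/(1+\lambda)\le\varepsilon\le1/(1+\lambda)$. Comparing exponents gives
$$q_t\propto p_t\,(p_t/u_t)^k.\tag{2}$$

**Fidelity** is the overlap between real and generated pairs:
$$F=\sum_c\pi_c\sum_x\min\{P_c(x),Q_c(x)\}=1-\sum_c\pi_c\,\mathrm{TV}(P_c,Q_c).$$
Let $F^*(\lambda,I)$ be its supremum over captions with $I(C;X)\le I$. Every system of $K$ prompts is covered by taking $I=\log K$.

## 4 Theoretical Limits of CFG with Perfect Models

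### 4.1 The Information Cost of Exact Correction

Given a next-token law $r$ with flattening $u$, order the tokens so that $r(1)\ge\dots\ge r(n)$. Let $f_j=r(j)/u(j)$, $m_j=u(1)+\dots+u(j)$ and $\eta(z)=-z\log z$. Define
$$J(r)=\sum_{j<n}(f_j-f_{j+1})\,\eta(m_j)-\mathrm{KL}(r\|u),\qquad\mathcal J=\sum_{t\le T}\mathbb E\,J(r_t).$$

**Theorem 1.** *For every $R$, $T$ and $\lambda\ge0$, the following hold.*

1. *(Form.) $F=1$ if and only if, almost surely, every $p_t$ equals $u_t$ conditioned on some set of tokens.*
2. *(Cost.) The minimum of $I(C;X)$ over captions with $F=1$ is $\mathcal J$.*

Our model of sparse texture is the *sticky chain*. Starting from a fixed $X_0$, it repeats the previous token with probability $1-\rho$ and otherwise picks a different token uniformly.

**Corollary 2.** *Fix $n$, $\tau$ and $\lambda>0$. For the sticky chain, $\mathcal J/H(X)\to\varepsilon$ as $\rho\to0$, uniformly in $T$. Equivalently, the cheapest exact caption satisfies*
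$$\lambda=(1-\tau+o(1))\,\frac{H(X\mid C)}{I(C;X)}.$$

The numerator is the conditional training loss. The denominator is the gap between the unconditional and conditional losses.

> **Finding 1:** For sparse textures, the scale needed for exact correction is proportional to what the caption omits divided by what it says.

### 4.2 The Guidance Scale Needed for Approximate Correction

Let $v(r)=\mathrm{Var}_{x\sim r}\log r(x)$. The law $R$ may depend on $T$.

**Assumption A (Non-degeneracy).** There are $b,v_0>0$, independent of $T$, such that $\min_xr_t(x)\ge b$ and $v(r_t)\ge v_0$ at every prefix.

Sticky chains with fixed $\rho\in(0,1/2)$ qualify. The deterministic layouts of Zhou et al. do not. From now on, $a$ and $A$ denote positive constants that depend only on $(\tau,b,v_0)$ and may change between lines.

**Theorem 3.** *Under Assumption A, the following hold.*

1. *(Necessity.)*
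$$F^*(\lambda,I)\le A\,\frac{(1+\lambda)(1+\lambda+I)}{T}.$$
*This remains true if the scale at step $t$ is any function of $(C,X_{<t})$ with values in $[0,\lambda]$.*
2. *(Long captions suffice.) If $(1+\lambda)I\ge AT$, then $F^*(\lambda,I)=1$.*
3. *(Large scales suffice.) For every $K$, some system of $K$ equally likely prompts has $F\ge1-1/K-A\sqrt T/(1+\lambda)$.*

> **Finding 2:** Fix a target fidelity in $(0,1)$. Once $I$ exceeds a constant, the least scale that reaches the target satisfies $1+\lambda\asymp1+\min\{\sqrt T,T/I\}$.

### 4.3 The Optimal Fidelity in the Two Regimes

**Assumption B (Ergodicity).** There is a probability measure $\nu$ such that $T^{-1}\sum_{t\le sT}g(r_t)\to s\int g\,d\nu$ in probability, for every continuous $g$ and every $s\in(0,1]$. Put $\bar v=\int v\,d\nu$.

Every finite-order Markov chain with positive transitions satisfies this assumption. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

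**Theorem 4.** *Under Assumptions A and B, let $T\to\infty$.*

1. *(Linear regime.) If $\lambda=o(\sqrt T)$, then uniformly in $I$,*
$$F^*(\lambda,I)=\min\{1,I/\mathcal J\}+o(1).$$
2. *(Square-root regime.) If $(1-\tau)\sqrt{\bar vT}/\lambda\to\sigma\in(0,\infty)$, $I\to\infty$ and $I=o(\sqrt T)$, then*
$$F^*(\lambda,I)\to G(\sigma):=\Big(2+\frac{\sigma^2}2\Big)\Phi\Big(-\frac\sigma2\Big)-\sigma\varphi\Big(\frac\sigma2\Big).$$

For example, $G(0.81)\approx1/2$. Fidelity one half with short captions therefore needs $\lambda\approx1.23(1-\tau)\sqrt{\bar vT}$.

> **Finding 3:** At the square-root scale, any fidelity below $G(\sigma)$ costs $O(1)$ nats of caption information. Any fidelity above it costs order $\sqrt T$ nats.

### 4.4 Proof Sketch

By (2), a faithful prompt has two options at each step. It can predict nearly $u_t$, or it can nearly exclude some token. The first option gives a drift of order $\varepsilon$ toward rare tokens. By (1), the prompts have no such drift on average.

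If $\varepsilon T\gg\sqrt T$, the accumulated drift would be visible, so it must be cancelled by about $\varepsilon T$ exclusions. Each exclusion costs a constant amount of information, and a linear dual certificate gives the exact price.

If $\varepsilon T\asymp\sqrt T$, the drift can hide in the sampling noise. The posterior mass of the faithful prompts then moves like a geometric Brownian motion. It cannot exceed one, so some prompts must be given up whenever it reaches one. The expected mass that remains is $G(\sigma)$.

## 5 Extensions to Log-Loss and Greedy Decoding

Total variation is a strict criterion, but the obstruction also appears in the loss per token.

**Proposition 5.** *Under Assumption A, every caption satisfies*
$$\frac1T\sum_c\pi_c\,\mathrm{KL}(P_c\|Q_c)\ge a-A\,\frac{(1+\lambda)\,I(C;X)}T.$$

Greedy decoding outputs one image per prompt, so there we test typicality instead. Let $\Delta(x)=\sum_t[\log p_t(x_t)+H(p_t)]$, which measures how much more predictable $x$ is than the model expects. Under $P_c$ it has mean zero and standard deviation $O(\sqrt T)$.

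**Proposition 6.** *Let $\tau=0$ and $\lambda>0$. Suppose the next-token laws of $P_c$ satisfy the bounds in Assumption A. Then the generated image $\hat x$ obeys*
$$\Delta(\hat x)\ge\frac{aT}{1+\lambda}-\lambda\log\frac1{\pi_c}.$$

For a prompt of constant probability, a typical greedy output thus again needs $\lambda\gtrsim\sqrt T$.

Zhou et al. report tuned greedy scales of 5, 14 and 20 for Janus-Pro, Emu3 and Lumina-mGPT 2.0. Taking the token grids to be $24^2$, $64^2$ and $96^2$, all three lie between $0.20\sqrt T$ and $0.22\sqrt T$. This is suggestive, although three different models do not test a scaling law.

## 6 Conclusion

We determined when CFG with perfect AR models can cancel the bias of low-temperature decoding. Exact cancellation costs $\mathcal J$ nats of caption information, and approximate cancellation needs a scale of order $\min\{\sqrt T,T/I\}$.

The results concern agreement with the data and say nothing about perceptual preference. The optimal captions are constructions that establish sharpness, and natural captions may do worse. The constants in Theorem 3 depend on $b$. The exact limiting fidelity in the window $\lambda\asymp I\asymp\sqrt T$ remains open.

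## Appendix A. Technical Preliminaries for the Proofs

Write $\langle p,g\rangle=\sum_xp(x)g(x)$ and $u_E=u(\cdot\mid E)$. In the first two lemmas, $r$ satisfies the bounds of Assumption A, $\varepsilon\in(0,1]$, and $y=-\log r-H(r)$. Thus $\langle r,y\rangle=0$ and $|y|\le\log(1/b)$.

**Lemma 7 (Flattening).** *We have $u\ge b$ and $b^\varepsilon\le u/r\le b^{-\varepsilon}$. Both $\log(u/r)$ and $u/r-1$ equal $\varepsilon y+O(\varepsilon^2)$. Both $\mathrm{KL}(u\|r)$ and $\mathrm{KL}(r\|u)$ equal $\varepsilon^2v(r)/2+O(\varepsilon^3)$. Finally, $\langle u,y\rangle\ge a\varepsilon$ and $\|u-r\|_1\ge a\varepsilon$.*

*Proof.* The first bounds follow from $1\le\sum_xr(x)^{1-\varepsilon}\le b^{-\varepsilon}$. The expansions are Taylor's formula for $u\propto re^{\varepsilon y}$. Since $u\ge br$, we have $\frac d{d\varepsilon}\langle u,y\rangle=\mathrm{Var}_u(y)\ge bv_0$. The last bound follows because $y$ is bounded. ∎

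**Lemma 8 (Rigidity).** *Let $p$ be any law, let $q\propto p(p/u)^k$, and put $h^2=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.*

1. *If $\min p\ge b/2$ and $h\le b/8$, then $\|p-u\|_1\le A\varepsilon h$.*
2. *In all cases, $\|p-u\|_1\le A\big(\varepsilon h+h^2+\mathrm{KL}(p\|r)\big)$.*
3. *If $h\le b/8$, then $\|p-u_E\|_1\le A\sqrt h$ for some nonempty set $E$.*

*Proof.* If the log-ratio of two laws has oscillation $\omega$, their ratio lies in $[e^{-\omega},e^\omega]$, so their $\ell_1$ distance is at most $2\omega$. The oscillation of $\log(p/u)$ is $1/k$ times that of $\log(q/p)$. Hence, for nonempty $E\subseteq\operatorname{supp}p$,
$$\|p_E-u_E\|_1\le A\varepsilon\max_E|\log(q/p)|.\tag{3}$$

For part 1, $|\sqrt{q/p}-1|\le h\sqrt{2/b}\le1/2$. So $|\log(q/p)|\le Ah$, and we apply (3) to the whole vocabulary.

For part 2, either part 1 applies, or Pinsker's inequality gives $h^2+\mathrm{KL}(p\|r)\ge b^2/64$. In the second case the claim follows from $\|p-u\|_1\le2$.

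For part 3, take $E=\{p>h\}$. Then $p(E^c)\le nh\le h/b<1$. On $E$ we have $|\sqrt{q/p}-1|\le\sqrt h\le1/2$. Now combine (3) with $\|p-p_E\|_1=2p(E^c)$. ∎

Let $h_t$ be this Hellinger distance for $(p_t,q_t)$, and let $S_t=\sum_{i\le t}h_i^2$. Unless stated otherwise, probabilities refer to the real pair $(C,X)$.

**Lemma 9 (From tokens to images).**

1. *For every $L>0$, $F\le e^{-L/2}+\mathbb P(S_T\le L)$.*
2. *If the function $g_t$ is determined by $X_{<t}$ and $|g_t|\le A$, then $\mathbb E\big(\sum_t\langle p_t-r_t,g_t\rangle\big)^2\le4A^2T$.*

*Proof.* Let $\bar P_c$ be the AR law with next-token probabilities proportional to $\sqrt{p_tq_t}$. On the support of $P_c$,
$$\min\{P_c,Q_c\}\le\sqrt{P_cQ_c}=\bar P_c\prod_t(1-h_t^2/2)\le\bar P_c\,e^{-S_T/2}.$$
Use this bound where $S_T>L$, and the bound $P_c$ elsewhere. This proves part 1.

The sum in part 2 is the difference of $\sum_t[g_t(X_t)-\langle r_t,g_t\rangle]$ and $\sum_t[g_t(X_t)-\langle p_t,g_t\rangle]$. These are martingales in the filtrations of $X$ and of $(C,X)$, respectively. Each has second moment at most $A^2T$. ∎

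## Appendix B. Proofs of the Main Results

**Proof Roadmap.** Steps 1 and 2 solve the exact problem. Step 3 proves the general obstruction, and Step 4 sharpens it in the linear regime. Step 5 constructs short captions, and Steps 6 and 7 show that they are asymptotically optimal. Step 8 proves the two extensions.

### Step 1: Proof of Theorem 1

We have $F=1$ exactly when $q_t=p_t$ almost surely for all $t$. By (2), this means that $p_t/u_t$ is constant on the support of $p_t$. This is part 1.

**Lower bound.** With $m_0=0$, define
$$\psi(j)=\frac{\eta(m_j)-\eta(m_{j-1})}{u(j)},\qquad\ell=\log(r/u).$$
Telescoping gives $\langle u,\psi\rangle=0$, and summation by parts gives $\langle r,\psi-\ell\rangle=J(r)$. Since $\eta$ is concave and $u(E\cap[j-1])\le m_{j-1}$,
$$\sum_{j\in E}u(j)\psi(j)\le\sum_{j\in E}\big[\eta(u(E\cap[j]))-\eta(u(E\cap[j-1]))\big]=\eta(u(E)).$$
Dividing by $u(E)$ yields
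$$\langle u_E,\psi\rangle\le-\log u(E)=\mathrm{KL}(u_E\|u),\tag{4}$$
with equality when $E=[j]$.

For every $p$ we have $\mathrm{KL}(p\|u)=\mathrm{KL}(p\|r)+\langle p,\ell\rangle$. So $F=1$ implies $D_t\ge\langle p_t,\psi_t-\ell_t\rangle$. Taking expectations and using (1) gives $I(C;X)\ge\mathcal J$.

**Construction.** Put $f_{n+1}=0$ and $\gamma_j=(f_j-f_{j+1})m_j\ge0$. Then
$$\sum_j\gamma_ju_{[j]}(i)=u(i)f_i=r(i),$$
so $\gamma$ is a probability vector. For every prefix $z$, independently draw an index $j(z)$ from the vector $\gamma$ at that prefix. Let $C$ be the list of these indices. Given $C$, draw $X_t$ from $u_t$ conditioned on its top $j(X_{<t})$ tokens.

The event $\{X_{<t}=z\}$ is independent of $j(z)$, so $X\sim R$. Equality holds in (4) at every step. Hence $F=1$ and $I(C;X)=\mathcal J$. ∎

### Step 2: The Size of $\mathcal J$

Under Assumption A, Lemma 7 gives $J(r)\le(f_1-f_n)/e\le A\varepsilon$. Applying Lemma 8(2) with $h=0$ gives
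$$a\varepsilon\le\|r-u\|_1\le\sum_j\gamma_j\|u_{[j]}-u\|_1\le A\sum_j\gamma_j\mathrm{KL}(u_{[j]}\|r)=AJ(r).$$
Therefore
$$a\varepsilon T\le\mathcal J\le A\varepsilon T.\tag{5}$$
Together with Theorem 1, this proves Theorem 3(2).

For the sticky chain, let $\rho'\asymp\rho^{1-\varepsilon}$ be the mass that $u$ puts off the previous token. Only $\gamma_1$ and $\gamma_n=\rho/\rho'$ are nonzero. Thus
$$J(r)=H(r)-\frac\rho{\rho'}H(u)=\rho\log\frac1\rho-\rho\log\frac1{\rho'}+O(\rho)=\varepsilon\rho\log\frac1\rho+O(\rho).$$
Since $\mathcal J=TJ(r)$, $H(X)=TH(r)$ and $\varepsilon/(1-\varepsilon)=(1-\tau)/\lambda$, Corollary 2 follows. ∎

### Step 3: Proof of Theorem 3(1)

A scale in $[0,\lambda]$ at step $t$ corresponds to some $\varepsilon_t\in[\varepsilon,1]$. The function $y_t$ depends only on $X_{<t}$. Lemmas 7 and 8(2) give
$$\langle p_t-r_t,y_t\rangle\ge a\varepsilon_t-A(\varepsilon_th_t+h_t^2+D_t)\ge a_1\varepsilon-A_1(h_t^2+D_t),$$
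where the second inequality uses $Ah_t\le a/2+A^2h_t^2/(2a)$.

Take $L=a_1\varepsilon T/(4A_1)$. If $S_T\le L$ and $\sum_tD_t\le L$, then $\sum_t\langle p_t-r_t,y_t\rangle\ge a_1\varepsilon T/2$. Lemma 9 and the inequalities of Markov and Chebyshev now give
$$F\le e^{-L/2}+\frac IL+\frac A{\varepsilon^2T}.$$
The claim follows from $e^{-L/2}\le2/L$ and $1/\varepsilon\le A(1+\lambda)$. ∎

### Step 4: Proof of Theorem 4(1)

By Theorem 1 we may assume $I<\mathcal J$. Independently of everything else, keep the caption of Step 1 with probability $I/\mathcal J$, and otherwise replace it by a blank. The new caption has information $I$ and fidelity at least $I/\mathcal J$. It remains to prove the upper bound.

**A stable form of (4).** For each $\delta\in(0,1)$ there is $A_\delta$, independent of $\varepsilon$ and $r$, such that every $p$ satisfies
$$\langle p,\psi\rangle\le(1+\delta)\mathrm{KL}(p\|u)+\delta\varepsilon+A_\delta h^2.\tag{6}$$
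To see this, note that $|\psi|\le1/b$, and fix a small $h_0\le b/8$. There are three cases.

- If $h>h_0$, then (6) holds with $A_\delta\ge1/(bh_0^2)$.
- If $h\le h_0$ and $\min p\ge b/2$, Lemma 8(1) gives $\langle p,\psi\rangle=\langle p-u,\psi\rangle\le A\varepsilon h\le\delta\varepsilon+A_\delta h^2$.
- If $h\le h_0$ and $\min p<b/2$, Pinsker's inequality gives $\mathrm{KL}(p\|u)\ge b^2/2$. By Lemma 8(3), $p$ is within $A\sqrt{h_0}$ of some $u_E$. Relative entropy is uniformly continuous on $\{(p,u):u\ge b\}$. So for $h_0$ small enough, (4) gives $\langle p,\psi\rangle\le\mathrm{KL}(p\|u)+\delta b^2/2$, which implies (6).

Let $g_t=\psi_t-(1+\delta)\ell_t$. Then $\langle r_t,g_t\rangle=J(r_t)-\delta\,\mathrm{KL}(r_t\|u_t)$. Summing (6) over $t$ gives
$$(1+\delta)\sum_tD_t\ge\sum_tJ(r_t)+\sum_t\langle p_t-r_t,g_t\rangle-A\delta\varepsilon T-A_\delta S_T.\tag{7}$$

**Concentration.** We have
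$$\frac{f_j-f_{j+1}}\varepsilon=\frac{r(j)^\varepsilon-r(j+1)^\varepsilon}\varepsilon\sum_xr(x)^{1-\varepsilon}.$$
With Lemma 7, this shows that $J/\varepsilon$ extends continuously to the compact set $\{\varepsilon\in[0,1],\ r\ge b\}$. Along any subsequence on which $\varepsilon$ converges, Assumption B shows that $(\varepsilon T)^{-1}\sum_tJ(r_t)$ tends to a constant in probability. The convergence also holds in mean, by boundedness, and the constant is positive by (5). Hence $\sum_tJ(r_t)/\mathcal J\to1$ in probability.

By Lemma 9(2), the second sum on the right of (7) is $O(\sqrt T)$ in $L^2$. This is $o(\mathcal J)$ because $\lambda=o(\sqrt T)$.

Fix $L$ and a small $\delta$. Outside an event of probability $o(1)$, uniformly over captions, (7) shows that $S_T\le L$ implies $\sum_tD_t\ge(1-A\delta)\mathcal J$. Markov's inequality and Lemma 9(1) give
$$F\le e^{-L/2}+\frac I{(1-A\delta)\mathcal J}+o(1).$$
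Let $T\to\infty$, and then let $L\to\infty$ and $\delta\to0$. ∎

### Step 5: Construction of Short Captions

Let $U$ be the AR law with next-token distributions $u_t$. Put $\Lambda_t=U(X_{\le t})/R(X_{\le t})$, with $\Lambda_0=1$, and $\Lambda_t^*=\max_{0\le i\le t}\Lambda_i$.

Take $C$ uniform on $[K]$. Call prompt $j$ *active* at step $t$ if $(j/K)\Lambda^*_{t-1}\le b^\varepsilon$. The active set shrinks with $t$. Let $w_t$ be its size times $\Lambda_{t-1}/K$, so that $w_t\le b^\varepsilon<1$. Define
$$p_t=u_t\ \text{ for active prompts},\qquad p_t=\frac{r_t-w_tu_t}{1-w_t}\ \text{ for the others}.$$
The second expression is a probability vector by Lemma 7.

Suppose inductively that $X_{<t}$ has the law prescribed by $R$. An active prompt has followed $U$ so far, so its posterior probability is $\Lambda_{t-1}/K$. The active prompts have total posterior $w_t$, and the posterior mean of $p_t$ is therefore $r_t$. Thus $X\sim R$.

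If $j$ is active at step $T$ along $x$, then $P_j(x)=Q_j(x)=U(x)$ by (2). Counting active prompts gives
$$F\ge b^\varepsilon\,\mathbb E_U[1/\Lambda_T^*]-1/K.\tag{8}$$

Under $U$, the process $\log\Lambda_t$ is a martingale with increments $O(\varepsilon)$, plus the increasing drift $\sum_{i\le t}\mathrm{KL}(u_i\|r_i)$. Doob's inequality gives $\mathbb E_U\log\Lambda_T^*\le A(\varepsilon\sqrt T+\varepsilon^2T)$. Since $1/z\ge1-\log z$, (8) proves Theorem 3(3) when $\varepsilon\sqrt T\le1$. Otherwise that claim is trivial.

Now assume the hypotheses of Theorem 4(2), so that $\varepsilon^2\bar vT\to\sigma^2$. Then $\mathbb E_R\Lambda_T^2\le(1+A\varepsilon^2)^T=O(1)$. By Cauchy–Schwarz, the convergence in Assumption B also holds under $U$. By Lemma 7, the drift and the predictable variance at time $\lfloor sT\rfloor$ converge in probability to $\sigma^2s/2$ and $\sigma^2s$.

We use the martingale invariance principle (Helland, 1982): martingales with uniformly vanishing increments, whose predictable variances converge in probability to $\sigma^2s$ for each $s$, converge weakly to $(B_{\sigma^2s})$, where $B$ is standard Brownian motion. The drift is monotone, so it converges uniformly. With $M_s=\max_{z\le s}(B_z+z/2)$ and $K=\lfloor e^I\rfloor$, (8) gives
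$$\liminf F^*(\lambda,I)\ge\mathbb E\,e^{-M_{\sigma^2}}.\tag{9}$$

### Step 6: The Value Function

For $s>0$ and $w\in[0,1]$, let $\Psi(s,w)=\mathbb E\min\{w,e^{-M_s}\}$. This function is concave and nondecreasing in $w$, and nonincreasing in $s$. It also satisfies
$$\Psi(s,w)\ge w-\big(1-\Psi(s,1)\big).\tag{10}$$

The reflection formula for Brownian motion with drift states that, for $z\ge0$,
$$g(s,z):=\mathbb P(M_s\le z)=\Phi\Big(\frac{z-s/2}{\sqrt s}\Big)-e^z\,\Phi\Big(\frac{-z-s/2}{\sqrt s}\Big).$$
It solves $g_s=(g_{zz}-g_z)/2$. With $z=\log(1/w)$, we have $\Psi(s,w)=\int_z^\infty e^{-x}g(s,x)\,dx$. Hence $\Psi_w=g$, $\Psi_{ww}=-g_z/w$ and $\Psi_s=-wg_z/2$. That is,
$$\Psi_s=\tfrac12w^2\Psi_{ww}.\tag{11}$$
The function $1-g$ and its derivatives have Gaussian decay in $z$, and $\partial_w=-e^z\partial_z$. So each derivative of $\Psi$ is bounded on $[s_0,s_1]\times[0,1]$ whenever $0<s_0<s_1$.

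Finally, $\Psi(\sigma^2,1)=1-\int_0^\infty e^{-z}(1-g(\sigma^2,z))\,dz$. Integration by parts gives
$$\int_0^\infty e^{-z}\Phi\Big(\frac\sigma2-\frac z\sigma\Big)dz=1-2\Phi\Big(-\frac\sigma2\Big),\qquad\int_0^\infty\Phi\Big(-\frac\sigma2-\frac z\sigma\Big)dz=\sigma\varphi\Big(\frac\sigma2\Big)-\frac{\sigma^2}2\Phi\Big(-\frac\sigma2\Big).$$
Therefore $\Psi(\sigma^2,1)=G(\sigma)$, and (9) is the lower bound in Theorem 4(2).

### Step 7: The Upper Bound in Theorem 4(2)

Take any captions with information at most $I=o(\sqrt T)$, and fix $L,\delta>0$. Constants in this step may also depend on $\delta$ and $\sigma$.

**The posterior mass of faithful prompts.** The event $\mathcal E_t=\{S_t\le L\}$ is determined by $(C,X_{<t})$. Put $W_0=1$ and
$$W_t=\mathbb P(\mathcal E_t\mid X_{\le t}),\qquad\kappa_t=\mathbb E\big[\mathbf 1_{\mathcal E_t}\|p_t-u_t\|_1\mid X_{<t}\big].$$
Since $\sum_t\mathbf 1_{\mathcal E_t}h_t^2\le L$, Lemma 8(2) and Cauchy–Schwarz give
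$$\sum_t\mathbb E\kappa_t\le A\big(\varepsilon\sqrt{TL}+L+I\big)=o(1/\varepsilon).\tag{12}$$

Condition on $X_{<t}$. Let $w=\mathbb P(\mathcal E_t\mid X_{<t})\le W_{t-1}$ and $\xi=u_t/r_t-1$. Bayes' rule gives $W_t=w+d(X_t)$, where
$$d=w\xi+\zeta,\qquad\zeta=\frac{\mathbb E[\mathbf 1_{\mathcal E_t}(p_t-u_t)\mid X_{<t}]}{r_t}.$$
Here $\langle r_t,d\rangle=0$ and $\langle r_t,|\zeta|\rangle\le\kappa_t$.

**The clock.** Let $\chi_t=\langle r_t,\xi^2\rangle=\varepsilon^2v(r_t)+O(\varepsilon^3)$ and $s_t=\sigma^2+2\delta-\sum_{i\le t}\chi_i$. Let $N$ be the last $t\le T$ with $s_t\ge\delta$. The event $\{t\le N\}$ is determined by $X_{<t}$. By Assumption B, with probability tending to one, $N=T$ and $s_T\le3\delta$.

**One step.** On $\{t\le N\}$, put $f=\Psi(s_t,\cdot)$. Let $\hat d$ be $d$ clipped to $[-\|\xi\|_\infty,\|\xi\|_\infty]$. Then $|\hat d|\le A\varepsilon$ and $|\hat d-w\xi|\le|\zeta|$.

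The function $z\mapsto f(w+z)-f(w)-f'(w)z$ is concave with maximum at zero, so clipping cannot decrease it. Taylor's formula then gives
$$f(w+d)-f(w)-f'(w)d\le\tfrac12f''(w)\hat d^{\,2}+A\varepsilon^3\le\tfrac12f''(w)w^2\xi^2+A\big(\varepsilon|\zeta|+\varepsilon^3\big).$$
Average over $X_t\sim r_t$ and apply (11):
$$\begin{aligned}\mathbb E[\Psi(s_t,W_t)\mid X_{<t}]&\le\Psi(s_t,w)+\chi_t\Psi_s(s_t,w)+A(\varepsilon\kappa_t+\varepsilon^3)\\&\le\Psi(s_{t-1},W_{t-1})+A(\varepsilon\kappa_t+\varepsilon^3).\end{aligned}$$
The last line uses $s_{t-1}=s_t+\chi_t$, $\chi_t^2\le A\varepsilon^4$ and $w\le W_{t-1}$.

**Summation.** Sum over $t\le N$. By (12) and $\varepsilon^3T\to0$,
$$\mathbb E\,\Psi(s_N,W_N)\le\Psi(\sigma^2+2\delta,1)+o(1)\le G(\sigma)+o(1).$$
Together with (10), this gives
$$\mathbb P(S_T\le L)=\mathbb EW_T\le G(\sigma)+1-\Psi(3\delta,1)+o(1).$$
Apply Lemma 9(1). Let $T\to\infty$, and then let $\delta\to0$ and $L\to\infty$. We obtain $\limsup F^*\le G(\sigma)$, which completes the proof of Theorem 4. ∎

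### Step 8: Proofs of Propositions 5 and 6

**Proposition 5.** Let $e_t=\mathrm{KL}(p_t\|q_t)$. Suppose first that $\min p_t\ge b/2$, and put $z=\log(q_t/p_t)$. Then $e_t=\langle p_t,e^z-1-z\rangle$. Since $e^z-1-z\ge\min\{z^2,|z|\}/3$, we get $\max|z|\le A(e_t+\sqrt{e_t})$. If instead $\min p_t<b/2$, then $D_t\ge b^2/2$. Using (3) in the first case, we obtain in both cases
$$\|p_t-u_t\|_1\le A\big(\varepsilon e_t+\varepsilon\sqrt{e_t}+D_t\big).$$
By (1), Jensen's inequality and Lemma 7, the left side has mean at least $a\varepsilon$. Absorbing the square root as in Step 3 gives $\mathbb Ee_t\ge a-A\,\mathbb ED_t/\varepsilon$. Sum over $t$ and use the chain rule for relative entropy. ∎

**Proposition 6.** The token $\hat x_t$ maximizes $p_t^{1+1/\lambda}/r_t$. A maximum is at least the average under $r_t$, so
$$\log\frac{p_t(\hat x_t)}{r_t(\hat x_t)}+\frac{\log p_t(\hat x_t)+H(p_t)}\lambda\ge\Gamma_t(1/\lambda),\qquad\Gamma_t(\theta):=\log\big\langle p_t,e^{\theta(\log p_t+H(p_t))}\big\rangle.$$
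The function $\Gamma_t$ is convex, with $\Gamma_t(0)=\Gamma_t'(0)=0$. For $\theta\in[0,1]$ the tilted law dominates $bp_t$, so $\Gamma_t''(\theta)\ge bv_0$. Hence $\lambda\Gamma_t(1/\lambda)\ge a/(1+\lambda)$ for all $\lambda>0$.

Multiply the display by $\lambda$ and sum over $t$. The first terms add up to $\lambda\log(P_c(\hat x)/R(\hat x))$. This is at most $\lambda\log(1/\pi_c)$ because $R\ge\pi_cP_c$, and the claim follows. ∎
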